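# Delay-coordinate geometry and diffusion spectra of Anosov maps

Claude

*Autonomous unpublished manuscript*

## Abstract

For quasiperiodic systems, the metric induced by a delay-coordinate embedding converges to a flat metric as the number of delays $s$ grows. For chaotic systems it diverges. We ask what happens to the spectrum of the Laplacian that variable-bandwidth diffusion maps associates with this metric, and give an answer for all area-preserving Anosov diffeomorphisms of the 2-torus. After rescaling, the embedded surface becomes flat with bi-Lipschitz distortion tending to one, and its flat coordinates recover the conjugacy to the linear model. The diffusion eigenvalues converge without rescaling, along even and along odd $s$. The eigenfunctions converge, up to a choice of basis, after a time shift of half the delay window. Unless the map is smoothly conjugate to a linear one, the eigenvalue counting function exceeds the Weyl prediction by the ratio of topological to metric entropy, over a range exponentially large in $s$. It then returns to the Weyl value along a Gaussian profile. The spectra thus determine both entropies and the variance of the finite-time Lyapunov exponent.

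## 1. Introduction

### 1.1. Background and motivation

Applying diffusion maps [2] to delay-coordinate data is a widely used way of building a basis of observables from one time series [3, 4]. Giannakis [1] gave this procedure a geometric description. If a map preserving a smooth measure $\mu$ is observed through an embedding, then $s$ delays induce a metric $g_s$ on phase space. A variable-bandwidth kernel [5] approximates the Laplacian $\Delta_{h_s}$ of the metric $h_s$ that is conformal to $g_s$ and has volume measure $\mu$.

For systems with pure point spectrum and smooth Koopman eigenfunctions, it is proved in [1, §5.1] that $g_s$ converges to a flat invariant metric. For systems with nonzero Lyapunov exponents, the same section observes that $g_s$ has no smooth limit. Following Berry et al. [4], it describes the eigenfunctions as losing their dependence on every direction except the most stable one.

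Subsequent work has concentrated on kernels of fixed bandwidth. Das and Giannakis [6] showed that the resulting integral operators converge as $s\to\infty$, and that the limit annihilates the continuous-spectrum subspace. For a mixing system, only constants survive. At finite $s$, eigenfunctions of such operators can provide approximate Koopman eigenfunctions [7]. These results do not describe $\Delta_{h_s}$, for which the bandwidth is sent to zero first.

A sequence of metric tensors may diverge while its isometry classes converge, and eigenvalues depend only on the isometry class. This suggests a question that we have not found in the literature: *do the eigenvalues of $\Delta_{h_s}$ converge for a chaotic system, and what do they measure?*

### 1.2. Contributions of this work

We treat area-preserving Anosov maps of the 2-torus, observed through an arbitrary smooth embedding.

1. The rescaled delay surface is asymptotically isometric to one of two flat tori, according to the parity of $s$ (Theorem 1). Its flat coordinates converge to the linearizing conjugacy, evaluated at the middle of the delay window.
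2. Along each parity, the eigenvalues of $\Delta_{h_s}$ converge to those of a Laplacian defined by a flat conformal structure and a measure that is generally singular (Theorem 5). In particular, the spectral gap stays open.
3. Let $N_s$ be the eigenvalue counting function of $\Delta_{h_s}$. If the map is not smoothly conjugate to a linear one, then, as $s$ and $\lambda$ tend to infinity at arbitrary relative rates (Theorem 7),
$$
\frac{4\pi N_s(\lambda)}{\lambda}=1+\Big(\frac{\Lambda_{\rm top}}{\Lambda}-1\Big)\,\Psi\Big(\frac{s\Lambda-\log\lambda}{\varsigma\sqrt s}\Big)+o(1).\tag{1}
$$
Here $\Lambda$ and $\Lambda_{\rm top}$ are the metric and topological entropies, $\varsigma^2$ is the asymptotic variance of the logarithmic expansion rate, and $\Psi$ is the standard normal distribution function.

Several ingredients have earlier sources. The flat coordinates adapt Franks's construction of the conjugacy [8]. The limits of rescaled lengths that they encode are those of Margulis [9] and Ruelle–Sullivan [10]. Our estimates for singular measures use the subdivision method of Birman and Solomyak [11] (see also [12]), and continuity of eigenvalues with respect to the measure is studied in [13].

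Weyl laws are known for measures on Lipschitz curves [14], for Liouville measure [15], and for classes of self-similar measures [16]. The planar constants in [14, 15] can be written as $1/(2\pi\mathfrak d)$ per unit mass, with $\mathfrak d$ the dimension of the measure. One step toward (1) is a locally uniform law of this form for our limit measure. Its proof borrows the Green's function approach to regularized traces [17] and the idea of essential values of a cocycle [18].

Section 2 collects the facts we use about Anosov maps. Sections 3, 4 and 5 establish the three results above, and Section 6 discusses their scope. Appendices A and B contain the technical proofs needed in Section 5.

## 2. Notation and basic results from hyperbolic dynamics

Let $M$ be the 2-torus and $\Phi:M\to M$ a $C^\infty$ Anosov diffeomorphism preserving a probability measure $\mu$ with smooth positive density. Let $g$ be the metric induced by a smooth embedding $F:M\to\mathbb R^d$. As in [1], put
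$$
g_s=\frac1s\sum_{k=0}^{s-1}(\Phi^{-k})^*g,\qquad \sigma_s=\frac{d\mu}{\operatorname{dvol}_{g_s}},\qquad h_s=\sigma_sg_s .
$$
The eigenvalues of $\Delta_{h_s}$ are $0=\eta_{0,s}<\eta_{1,s}\le\cdots$, with real eigenfunctions $\phi_{j,s}$ orthonormal in $L^2(\mu)$. We set $N_s(\lambda)=\#\{j:\eta_{j,s}\le\lambda\}$. Since $M$ is a surface, conformal metrics have the same Dirichlet energy.

The symbol $\asymp$ denotes comparability up to constants independent of $s$ and of the points involved. For quadratic forms, $g'=(1+o(1))g''$ means that their ratio tends to one uniformly on nonzero vectors.

We use three classical facts.

**(H1)** There is an invariant splitting $TM=E^+\oplus E^-$ into $C^1$ line fields, and a number $\vartheta<1$, such that $|\Phi^{\mp k}_*u|_g\le C\vartheta^k|u|_g$ for $u\in E^\pm$ and $k\ge0$ [19, §19.1]. We write $J^\pm_k(a)$ for the norm of $\Phi_*^{\pm k}$ on $E^\pm_a$, and $\varphi=\log J_1^+$.

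**(H2)** There are a lattice $\Gamma$ of covolume one and a bi-Hölder homeomorphism $\chi:M\to\mathbb T=\mathbb R^2/\Gamma$ such that
$$
\chi\circ\Phi=A\circ\chi,\qquad A=\operatorname{diag}(a_+,a_-),\qquad |a_\pm|=\kappa^{\pm1},\qquad \kappa=e^{\Lambda_{\rm top}}
$$
[8], [19, §§18.6, 19.1]. It maps unstable and stable leaves to horizontal and vertical lines. The linear flows along these lines are uniquely ergodic, and the projections $\Gamma_1,\Gamma_2$ of $\Gamma$ to the axes are dense. Lebesgue measure $dx$ corresponds to the measure of maximal entropy of $\Phi$.

**(H3)** The measure $\mu$ is mixing, and its entropy is $\Lambda=\int\varphi\,d\mu$. Under $\mu$, the variables $(\log J_k^+-k\Lambda)/\sqrt k$ converge in law to a centered normal variable of variance $\varsigma^2$. The following are equivalent: $\varsigma=0$; $\Lambda=\Lambda_{\rm top}$; $\chi$ is a smooth diffeomorphism. If they fail, then $\Lambda<\Lambda_{\rm top}$ and $\chi_*\mu$ is singular with respect to $dx$ [20–22].

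Finally, we split the delay window into halves:
$$
n=\lceil (s-1)/2\rceil,\qquad n'=\lfloor (s-1)/2\rfloor,\qquad r=n-n'\in\{0,1\}.
$$

## 3. Geometry of delay-coordinate space

### 3.1. Asymptotic flatness

**Theorem 1.** *There are constants $c_\pm>0$ and, for all large $s$, diffeomorphisms $\chi_s:M\to\mathbb T$ such that*
$$
s\kappa^{1-s}(\Phi^n)^*g_s=(1+o(1))\,\chi_s^*\bar g_r,\qquad \bar g_r=c_+^2\kappa^{r}dx_1^2+c_-^2\kappa^{-r}dx_2^2,
$$
*and $\sup_a\operatorname{dist}_{\bar g_r}(\chi_s(a),\chi(a))\le s\kappa^{-s/2}$.*

*Proof.* Define continuous norms on $E^\pm$ by $|u|_\pm^2=\sum_{k\ge0}|\Phi_*^{\mp k}u|_g^2$, and let
$$
G_s=s(\Phi^n)^*g_s=\sum_{k=-n'}^n(\Phi^k)^*g .
$$
For $u=u^++u^-$, put $p_+=|\Phi_*^nu^+|_+$ and $p_-=|\Phi_*^{-n'}u^-|_-$. By (H1),
$$
|\Phi^k_*u^+|_g\le C\vartheta^{n-k}p_+\quad(k\le n),\qquad |\Phi^k_*u^-|_g\le C\vartheta^{k+n'}p_-\quad(k\ge -n').\tag{2}
$$
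Each cross term in $G_s(u,u)$ is therefore $O(\vartheta^sp_+p_-)$. The tails of the series for $p_\pm^2$ that are missing from $G_s$ are $O(\vartheta^{2s}p_\pm^2)$. Hence
$$
G_s(u,u)=(1+O(s\vartheta^s))(p_+^2+p_-^2).\tag{3}
$$

We next approximate the norms $|\cdot|_\pm$ by closed 1-forms. Let $\ell(x,t)$ be the $|\cdot|_+$-length of the unstable arc $\chi^{-1}(x+[0,t]e_1)$. This is a continuous additive cocycle over the horizontal flow. By unique ergodicity,
$$
\ell(x,t)/t\to c_+:=\int_{\mathbb T}\ell(x,1)\,dx\quad\text{uniformly in }x.\tag{4}
$$

Lift to universal covers so that $\chi\circ\Phi=A\circ\chi$ still holds, and write $\chi=(\chi^1,\chi^2)$. Call a function periodic if it descends to $M$. Fix a small $\delta>0$. Choose a $C^1$ vector field $X$ spanning $E^+$, directed toward increasing $\chi^1$, with $\big||X|_+-1\big|\le\delta$. Let $\xi_t$ be its flow. Choose a smooth $f_0$ with $f_0-\chi^1$ periodic, and set
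$$
f=\frac1\tau\int_0^\tau f_0\circ\xi_t\,dt .
$$
Then $f$ is $C^1$, $f-\chi^1$ is periodic, and
$$
X(f)=\tau^{-1}\big(\chi^1\circ\xi_\tau-\chi^1+O(1)\big).
$$
An orbit segment of duration $\tau$ has length $(1+O(\delta))\tau$. Thus (4) gives $c_+X(f)=1+O(\delta)$ for large $\tau$.

Smoothing $f$ in the $C^1$ topology gives a function $f^1$. Repeating the construction for $E^-$ gives $c_-$ and $f^2$. The differences $f^i-\chi^i$ are periodic, and
$$
c_+|df^1(u)|=(1+O(\delta))|u|_+\ \text{ on }E^+,\qquad c_-|df^2(u)|=(1+O(\delta))|u|_-\ \text{ on }E^- .
$$

Now define
$$
\chi_s^\delta=\big(a_+^{-n}f^1\circ\Phi^n,\ a_-^{n'}f^2\circ\Phi^{-n'}\big).
$$
The difference $\chi_s^\delta-\chi$ is periodic and bounded by $C_\delta\kappa^{-s/2}$. So $\chi_s^\delta$ descends to a map $M\to\mathbb T$ homotopic to $\chi$. By (2),
$$
c_+|d(f^1\circ\Phi^n)(u)|=(1+O(\delta))p_++O(C_\delta\vartheta^s)p_-,
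$$
and the symmetric estimate holds for $f^2$. Comparing with (3) yields
$$
\kappa^{s-1}(\chi_s^\delta)^*\bar g_r=\big(1+O(\delta)+O(C_\delta s\vartheta^s)\big)G_s .\tag{5}
$$
For large $s$, the map $\chi_s^\delta$ is thus a local diffeomorphism homotopic to a homeomorphism, and hence a diffeomorphism. Take $\chi_s=\chi_s^{\delta(s)}$, where $\delta(s)\to0$ so slowly that $C_{\delta(s)}\le s$. ∎

The proof did not use $\mu$, so Theorem 1 also holds for dissipative Anosov maps of the torus. Taking volumes and applying the min–max principle gives the following.

**Corollary 2.** *The area of $(M,g_s)$ is asymptotic to $c_+c_-\kappa^{s-1}/s$. The normalized area measure of $(\Phi^n)^*g_s$ converges weakly to the measure of maximal entropy. Uniformly in $j$, the $j$-th eigenvalue of $\Delta_{g_s}$ is $(1+o(1))s\kappa^{1-s}$ times that of $(\mathbb T,\bar g_r)$.*

Flatness therefore persists from the quasiperiodic setting of [1]. What changes is that the limiting area measure need no longer be the measure from which the data are sampled.

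### 3.2. The sampling measure in flat coordinates

From now on we fix the parity of $s$, and use $\bar g_r$ for distances and gradients on $\mathbb T$ and $\mathbb R^2$. We identify measures on $\mathbb T$ with periodic measures on $\mathbb R^2$, and put
$$
\nu=\chi_*\mu,\qquad \nu_s=(\chi_s)_*\mu=\rho_s\,dx .
$$
A Radon measure $m$ on $\mathbb R^2$ is *$D$-doubling* if $0<m(B(x,2t))\le D\,m(B(x,t))$ for all $x$ and $t>0$.

**Lemma 3.** *For large $s$, the following hold.*

*(i) The measures $\nu$ and $\nu_s$ are doubling with a common constant.*

*(ii) As $s\to\infty$, $\rho_s(x)/\rho_s(y)\to1$ uniformly for $|x-y|\le s^{-1}\kappa^{-s/2}$.*

*(iii) We have $\nu_s(B(\chi_s(a),\kappa^{-s/2}))\asymp\nu(B(\chi(a),\kappa^{-s/2}))\asymp1/J^+_{s-1}(\Phi^{-n'}a)$.*

*Proof.* Evaluate the area forms on $g$-unit vectors in $E^+$ and $E^-$. By (3) and Theorem 1,
$$
\rho_s(\chi_s(a))=(1+o(1))\frac{\kappa^{s-1}\,b(a)}{b_+(\Phi^na)\,b_-(\Phi^{-n'}a)\,J_n^+(a)J^-_{n'}(a)},
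$$
where $b,b_\pm$ are fixed positive continuous functions. Area preservation gives $J^-_{n'}(a)\asymp J^+_{n'}(\Phi^{-n'}a)$, so $J_n^+(a)J^-_{n'}(a)\asymp J^+_{s-1}(\Phi^{-n'}a)$.

Let $d_s$ and $d_\infty$ be the distances on $M$ pulled back by $\chi_s$ and $\chi$. If $d_s(a,a')\le L\kappa^{-s/2}$, then $a$ and $a'$ are joined by a path of $G_s$-length at most $CL$. By (2) and (3),
$$
\operatorname{dist}_g(\Phi^ka,\Phi^ka')\le CL\,\vartheta^{\min(n-k,\,k+n')},\qquad -n'\le k\le n .
$$
Since $\log J_1^\pm$ are Lipschitz, the values of $\log(J_n^+J_{n'}^-)$ at $a$ and $a'$ differ by at most $CL$. Taking $L=1/s$ proves (ii). For fixed $L$, it follows that $\rho_s$ is comparable to a constant on every ball of radius $L\kappa^{-s/2}$. Therefore
$$
\mu\{d_s(a,\cdot)<L\kappa^{-s/2}\}\asymp_L1/J^+_{s-1}(\Phi^{-n'}a).\tag{6}
$$

For one fixed $\delta$, the map $\chi_s^\delta$ is within $C\kappa^{-s/2}$ of $\chi$. By (5), it differs from $\chi_s$ by a uniformly bi-Lipschitz map of $\mathbb T$. Hence
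$$
d_s+\kappa^{-s/2}\asymp d_\infty+\kappa^{-s/2}.\tag{7}
$$
Thus (6) holds with $d_\infty$ in place of $d_s$ when $L$ is at least some constant $L_0$. Every small radius has the form $L\kappa^{-s/2}$ with $L_0\le L\le\kappa L_0$. So $\nu$ is doubling, and (iii) follows. Finally, $\nu_s$ is doubling at radii above $L_0\kappa^{-s/2}$ by (7), and at smaller radii by the bound on $\rho_s$. ∎

By (iii) and Birkhoff's theorem for $\Phi^{\pm1}$,
$$
\lim_{t\to0}\frac{\log\nu(B(x,t))}{\log t}=\mathfrak d:=\frac{2\Lambda}{\Lambda_{\rm top}}\quad\text{for }\nu\text{-a.e. }x.\tag{8}
$$

### 3.3. Linear maps of the torus

Let $\Phi=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on $\mathbb R^2/\mathbb Z^2$, with $g$ Euclidean. In orthonormal eigencoordinates, summing two geometric series gives
$$
h_s=\kappa^{1-s}dx_1^2+\kappa^{s-1}dx_2^2 .
$$
This tensor diverges, but for odd $s$ it equals $(\Phi^{-n})^*g$. Its eigenvalues are then $4\pi^2|k|^2$, $k\in\mathbb Z^2$, and its eigenfunctions are Fourier modes of the state $\Phi^{-n}a$.

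**Remark 4 (Role of the hypotheses).** For the skew shift $(x,y)\mapsto(x+\omega,y+x)$ with Euclidean $g$, the function $\cos2\pi x$ has $h_s$-Rayleigh quotient $4\pi^2\sqrt{12/(s^2+11)}$. The spectral gap therefore closes, although both Lyapunov exponents vanish. It also closes for the Anosov map $\Phi\times\Phi^2$ of the 4-torus, where $h_s=\sigma_s^{1/2}g_s$. There, suitable Fourier modes of the second factor have Rayleigh quotient $O(\kappa^{-s/2})$.

## 4. Convergence of diffusion eigenvalues and eigenfunctions

### 4.1. The Laplacian of a doubling measure

Fix a fundamental parallelogram $P$ of $\Gamma$. A *cell* is an image of $P$ under a homothety $x\mapsto tx+x_0$ with $t>0$. Bisecting its sides $k$ times produces its $4^k$ *subcells of generation $k$*. We write $\mathcal E_Q(f)=\int_Q|\nabla f|^2\operatorname{dvol}_{\bar g_r}$, and $\mathcal E$ for the same energy on $\mathbb T$.

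Let $m$ be $D$-doubling, and let $Q'$ be a subcell of $Q$ of generation $k$. There are $C,\alpha>0$, depending only on $D$ and $P$, such that
$$
C^{-k}\le\frac{m(Q')}{m(Q)}\le C2^{-\alpha k},\qquad m\{x:\operatorname{dist}(x,\partial Q)\le2^{-k}\operatorname{diam}Q\}\le C2^{-\alpha k}m(Q).\tag{9}
$$
The lower bound follows by iterating the doubling inequality. For the upper bounds, fix a line. Every cell contains a subcell of bounded generation that avoids the line and carries a fixed fraction of the mass, and one iterates this observation. Concentric balls satisfy the same power bounds.

For smooth $f$, let $f_k$ equal the Lebesgue mean of $f$ on each subcell of generation $k$. The planar Poincaré inequality gives $|f_{k+1}-f_k|^2\le C\mathcal E_{Q'}(f)$ on each such subcell $Q'$. Integrating against $m$ and summing over generations gives
$$
\|f-f_k\|^2_{L^2(Q,m)}\le C2^{-\alpha k}m(Q)\,\mathcal E_Q(f).\tag{10}
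$$

Restriction therefore extends to a compact map $H^1(Q)\to L^2(Q,m)$. This map is injective. Indeed, if $f$ has zero image, then (10) bounds the square of its mean on any subcell $Q'$ by $C\mathcal E_{Q'}(f)$, which tends to zero as $Q'$ shrinks. By (10), the norm $(\mathcal E_Q(f)+\|f\|^2_{L^2(Q,m)})^{1/2}$ is also equivalent to the $H^1$ norm.

It follows that $\mathcal E$, with domain $H^1(\mathbb T)$, defines a self-adjoint operator $\bar\Delta_r$ on $L^2(\nu)$ with compact resolvent. We denote its eigenvalues by $0=\bar\eta_0<\bar\eta_1\le\cdots$.

### 4.2. The limit of infinitely many delays

**Theorem 5.** *Let $s\to\infty$ with fixed parity.*

*(i) For every $j$, $\eta_{j,s}\to\bar\eta_j$.*

*(ii) Every sequence of values of $s$ has a subsequence along which $\phi_{j,s}\circ\Phi^n\to\bar\phi_j\circ\chi$ in $L^2(\mu)$ for all $j$, where $\{\bar\phi_j\}$ is an orthonormal eigenbasis of $\bar\Delta_r$.*

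*(iii) Along that subsequence, the images of the energy measures $|\operatorname{grad}_{h_s}\phi_{j,s}|_{h_s}^2\,\mu$ under $\chi\circ\Phi^{-n}$ converge weakly to $|\nabla\bar\phi_j|^2\operatorname{dvol}_{\bar g_r}$.*

*Proof.* Transport functions to $\mathbb T$ by $\chi_s\circ\Phi^{-n}$. The measure $\mu$ becomes $\nu_s$. By Theorem 1 and conformal invariance, the Dirichlet energy of $h_s$ becomes a form
$$
\mathcal E_s=(1+o(1))\,\mathcal E,\tag{11}
$$
and this comparison holds pointwise for energy densities.

We have $\nu_s\to\nu$ weakly, and cell boundaries are $\nu$-null. So the mass of every subcell converges. By (10) and Lemma 3(i), the forms $\int f^2d\nu_s$ converge in norm on $H^1(\mathbb T)$ to $\int f^2d\nu$. The min–max principle gives (i).

Define compact operators $K_s$ on $H^1(\mathbb T)$ by
$$
\mathcal E_s(K_sf,\cdot)+\langle K_sf,\cdot\rangle_{\nu_s}=\langle f,\cdot\rangle_{\nu_s}.
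$$
They converge in norm to the corresponding operator for $(\mathcal E,\nu)$. The transported eigenfunctions $u_{j,s}$ are bounded in $H^1$ and satisfy $u_{j,s}=(1+\eta_{j,s})K_su_{j,s}$. Along a diagonal subsequence, they therefore converge in $H^1$ to orthonormal eigenfunctions $\bar\phi_j$. These form a basis by (i). Convergence in $H^1$, together with $\chi_s\to\chi$, gives (iii).

For (ii), note that $\phi_{j,s}\circ\Phi^n=u_{j,s}\circ\chi_s$. By (10), the maps $f\mapsto f\circ\chi_s$ are uniformly bounded from $H^1(\mathbb T)$ to $L^2(\mu)$. They converge to $f\mapsto f\circ\chi$ on smooth functions, and hence strongly. ∎

**Remark 6 (Bias toward stable directions).** The function $\bar\phi_j\circ\chi\circ\Phi^{-n}$ varies rapidly along stable leaves and slowly along unstable leaves, in agreement with [1, 4]. Theorem 5 shows that, for unweighted delays, this bias is the effect of a time shift and involves no loss of dimension. Part (iii) shows that the limiting energy is absolutely continuous with respect to the measure of maximal entropy. Unless $\chi$ is smooth, it is carried by a set of states of sampling probability zero.

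## 5. Eigenvalue counting and entropy

**Theorem 7.** *The eigenvalue counting function of $\bar\Delta_r$ is asymptotic to $c_*\lambda$, where*
$$
c_*=\frac{\Lambda_{\rm top}}{4\pi\Lambda}.
$$
*If $\Phi$ is not smoothly conjugate to a linear map, then (1) holds as $\min(s,\lambda)\to\infty$.*

The idea is that eigenvalues of size $\lambda$ probe cells of mass about $1/\lambda$. The measure $\nu_s$ resembles $\nu$ above the length scale $\kappa^{-s/2}$, and resembles Lebesgue measure below it. By Lemma 3(iii), the finite-time Lyapunov exponent decides which case occurs at a given point.

For a cell $Q$, consider $\mathcal E_Q$ on $L^2(Q,m)$ with domain $H_0^1(Q)$ or $H^1(Q)$. Let $N_{\rm D}(Q,m)$ and $N_{\rm N}(Q,m)$ count the respective eigenvalues $\eta_j\le1$. For either boundary condition, put
$$
Z(Q,m)=\sum_j(1+\eta_j)^{-2}=\int_0^\infty N(Q,tm)\,\frac{2\,dt}{(1+t)^3}.\tag{12}
$$
Define $Z(\mathbb T,m)$ in the same way. These quantities are invariant under homotheties and increasing in $m$, and
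$$
Z(Q,m)\le Z(Q,e^pm)\le e^{2p}Z(Q,m)\qquad(p\ge0).\tag{13}
$$
We also use Dirichlet–Neumann bracketing. The quantity $Z_{\rm D}(Q,m)$ is at least the sum of $Z_{\rm D}$ over nonoverlapping cells inside $Q$, and at most the sum of $Z_{\rm N}$ over nonoverlapping cells covering $Q$. The same bounds hold for $Z(\mathbb T,m)$ and partitions of $P$.

The next two statements are proved in Appendices A and B.

**Lemma 8.** *The following hold uniformly over cells $Q$ and $D$-doubling measures $m,m'$.*

*(i) Both $N_{\rm N}(Q,m)$ and $Z_{\rm N}(Q,m)$ are at most $1+Cm(Q)$.*

*(ii) For every $\epsilon>0$, $\ 0\le Z_{\rm N}(Q,m)-Z_{\rm D}(Q,m)\le\epsilon\,m(Q)+C_\epsilon$.*

*(iii) Given $K,\epsilon>0$, there are $k$ and $\epsilon'>0$ with the following property. If $m(Q),m'(Q)\le K$, and $m,m'$ differ by at most $\epsilon'$ on each subcell of generation $k$, then $|Z_{\rm D}(Q,m)-Z_{\rm D}(Q,m')|\le\epsilon$.*

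**Proposition 9.** *Uniformly over subcells $Q$ of $P$,*
$$
\frac{Z_{\rm D}(Q,\lambda\nu)}{\lambda\nu(Q)}\to c_*\qquad\text{as }\lambda\nu(Q)\to\infty .
$$

*Proof of Theorem 7.* We first prove (1). It suffices to consider sequences $s,\lambda\to\infty$ with $s$ of fixed parity and
$$
\frac{s\Lambda-\log\lambda}{\varsigma\sqrt s}\to y\in[-\infty,\infty].
$$
Fix a large $K$, and let $\epsilon_K$ denote any quantity bounded by a function of $K$ that tends to zero as $K\to\infty$. Partition $P$ into the maximal subcells with $\lambda\nu_s(Q)\le K$. By (9), these satisfy $\lambda\nu_s(Q)\ge K/C$. Bracketing and Lemma 8(ii) give
$$
Z(\mathbb T,\lambda\nu_s)=\sum_QZ_{\rm D}(Q,\lambda\nu_s)+\epsilon_K\lambda .\tag{14}
$$
Call $Q$ *small* if $\operatorname{diam}Q\le s^{-1}\kappa^{-s/2}$, and *large* if $\operatorname{diam}Q\ge s^2\kappa^{-s/2}$.

On a small cell, $\rho_s$ is constant up to a factor $1+o(1)$ by Lemma 3(ii). The classical Weyl law for $P$ and (13) give
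$$
Z_{\rm D}(Q,\lambda\nu_s)=\big(\tfrac1{4\pi}+\epsilon_K+o(1)\big)\lambda\nu_s(Q).
$$

On a large cell, the distance between $\chi_s$ and $\chi$ is at most $s^{-1}\operatorname{diam}Q$. The boundary estimate in (9) shows that $\nu_s(Q')/\nu(Q')\to1$ uniformly over subcells $Q'\subset Q$ of any fixed generation. Lemma 8(iii) and Proposition 9 then give
$$
Z_{\rm D}(Q,\lambda\nu_s)=\big(c_*+\epsilon_K+o(1)\big)\lambda\nu_s(Q).
$$

To find the total mass of each class, set $Y(a)=\log J_{s-1}^+(\Phi^{-n'}a)-\log\lambda$. By Lemma 3(iii),
$$
\lambda\nu_s(B(\chi_s(a),\kappa^{-s/2}))\asymp e^{-Y(a)}.
$$
Compare this ball with the cell $Q$ containing $\chi_s(a)$, using the doubling property. If $Q$ is not large, then $Y(a)\le C_K\log s$. If $Q$ is not small, then $Y(a)\ge-C_K\log s$. By (H3),
$$
\mu\{Y>s^{1/4}\}\to\Psi(y),\qquad\mu\{Y<-s^{1/4}\}\to1-\Psi(y).
$$
So the large and small cells have total masses tending to $\Psi(y)$ and $1-\Psi(y)$. The remaining cells contribute $o(\lambda)$ to (14), by Lemma 8(i). Letting $K\to\infty$, we obtain
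$$
\lambda^{-1}Z(\mathbb T,\lambda\nu_s)\to c_y:=c_*\Psi(y)+\tfrac1{4\pi}(1-\Psi(y)).
$$

Replacing $\lambda$ by $t\lambda$, for fixed $t>0$, leaves $y$ unchanged. By (11), the measures $\omega=\lambda^{-1}\sum_j\delta_{\eta_{j,s}/\lambda}$ therefore satisfy
$$
\int(t+u)^{-2}\,\omega(du)\to c_y/t\qquad\text{for all }t>0.
$$
Lemma 8(i) gives $\omega[0,u]\le\lambda^{-1}+Cu$, which controls the tails of these integrals. By uniqueness of the Stieltjes transform, every vague limit of $\omega$ equals $c_y\,du$. Thus $N_s(\lambda)/\lambda\to c_y$, proving (1).

For $\bar\Delta_r$, Proposition 9 with $Q=P$ and Lemma 8(ii) give $\lambda^{-1}Z(\mathbb T,\lambda\nu)\to c_*$. The last paragraph then applies again. ∎

**Corollary 10.** *For any observation embedding, the spectra of the operators $\Delta_{h_s}$, $s\ge1$, determine whether $\Phi$ is smoothly conjugate to a linear map. If it is not, they determine $\Lambda$, $\Lambda_{\rm top}$ and $\varsigma$.*

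*Proof.* By Theorems 5 and 7, the spectra determine $\Lambda_{\rm top}/\Lambda$. By (H3), this ratio equals one exactly in the smoothly conjugate case. Otherwise, the location and width of the transition in (1) give $\Lambda$ and $\varsigma$. ∎

## 6. Concluding remarks

For area-preserving Anosov maps of the torus, the divergence of the delay metric comes from a change of coordinates and an overall scale. Once both are removed, the geometry is asymptotically flat, and the nonlinearity of the dynamics appears in the sampling measure. The observation map influences the limiting eigenvalues only through the single number $c_+/c_-$, and it does not enter the leading term of (1).

Our results concern the continuum operators. We have not estimated the sample size needed to resolve them, although the area growth in Corollary 2 suggests that it is exponential in $s$. Nor have we treated chaotic flows, which require at least three dimensions, where the Dirichlet energy is no longer conformally invariant. Remark 4 shows that the spectral gap can close in higher dimensions even under uniform hyperbolicity. We leave open whether some form of (1) holds for nonuniformly hyperbolic surface maps.

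## Appendix A. Proof of Lemma 8

(i) Let $C_0$ be the constant in (10). Subdivide $Q$ until each subcell has mass less than $1/C_0$. By (9), this produces at most $1+Cm(Q)$ subcells. If $f\neq0$ has zero Lebesgue mean on each of them, then (10) gives $\int_Qf^2dm<\mathcal E_Q(f)$. This bounds $N_{\rm N}$, and (12) bounds $Z_{\rm N}$.

(ii) The first inequality follows from the min–max principle. For the second, we may assume that $Q=P$ and that $\epsilon$ is small. Let $S$ be the union of the subcells of generation $k$ that touch $\partial Q$. By (9), we can choose $k=k(\epsilon)$ so that $m(S)\le\epsilon^2m(Q)$. Take a smooth cutoff $0\le\zeta\le1$, supported in the interior of $Q$ and equal to one on $Q\setminus S$.

On the span of the Neumann eigenfunctions with eigenvalues at most one, we impose linear conditions ensuring that
$$
\int_Sf^2dm\le\epsilon\,\mathcal E_Q(f),\qquad\int_Qf^2|\nabla\zeta|^2\operatorname{dvol}_{\bar g_r}\le\epsilon^2\mathcal E_Q(f).
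$$
By (i), applied to $m/\epsilon$ on each subcell in $S$, the first inequality requires at most $4^k+C\epsilon\,m(Q)$ conditions. By Rellich's theorem, the second requires at most $C_\epsilon$ conditions. On the remaining subspace,
$$
\int_Q(\zeta f)^2dm\ge(1-\epsilon)\int_Q f^2dm,\qquad\mathcal E_Q(\zeta f)\le(1+\epsilon)^2\int_Q f^2dm .
$$
Consequently,
$$
N_{\rm N}(Q,m)\le N_{\rm D}\Big(Q,\frac{(1+\epsilon)^2}{1-\epsilon}\,m\Big)+C\epsilon\,m(Q)+C_\epsilon .
$$
Apply this to $tm$, integrate as in (12), and use (13) and (i). Renaming $\epsilon$ gives (ii).

(iii) Give $H_0^1(Q)$ the norm $\mathcal E_Q^{1/2}$, and let $b_1\ge b_2\ge\cdots$ be the eigenvalues of the form $\int_Qf^2dm$. Then $Z_{\rm D}=\sum_jb_j^2/(1+b_j)^2$. By (i), $b_j\le CK/(j-1)$ for $j\ge2$, so the tails of this series are uniformly small. By (10), the forms for $m$ and $m'$ differ in norm by at most $CK2^{-\alpha k/2}+C_k\epsilon'$. Their $j$-th eigenvalues differ by no more than this. Choose $k$ large, and then $\epsilon'$ small. ∎

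## Appendix B. Proof of Proposition 9

The proposition involves only $\nu$, the flat metric, and the number $c_*=1/(2\pi\mathfrak d)$. Keeping these fixed, we may replace $\Phi$ by $\Phi^2$ and $\kappa$ by $\kappa^2$. We can therefore assume that $a_\pm>0$.

### B.1. Approximate self-similarity

Let $\mathcal T$ be the group of homotheties $x\mapsto\kappa^kx+v$, with $k\in\mathbb Z$ and $v\in\Gamma_1\times\Gamma_2$. Write $T^*\nu(B)=\nu(TB)$.

**Lemma 11.** *Every $T\in\mathcal T$ satisfies $T^*\nu=e^{\psi_T}\nu$ with $\psi_T$ continuous. Moreover, for each $x\in P$ and $k\ge0$, one can choose $T\in\mathcal T$ of ratio $\kappa^{-k}$ with $|T^{-1}x|\le C$, so that the resulting family of functions $\psi_T$ is equicontinuous on compact sets.*

*Proof.* Let $m_1,m_2$ be the measures on the coordinate axes that correspond, under $\chi$, to arclength on the unstable and stable leaves of $\chi^{-1}(0)$. By (H1) and (H2), projection along the two foliations is a $C^1$ diffeomorphism from the universal cover to the product of these leaves. Hence $\nu=\varrho\,m_1\otimes m_2$ with $\varrho$ positive and continuous. For the same reason, arclength on the unstable leaf $\{x_2=y\}$ corresponds to $e^{q(t,y)}m_1(dt)$ with $q$ continuous.

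For $\gamma\in\Gamma$, the set $(B+\gamma_1)\times\{0\}$ is a lattice translate of $B\times\{-\gamma_2\}$. Also, multiplication by $\kappa^{-1}$ on the first axis corresponds to $\Phi^{-1}$. The pullback of $m_1$ by $t\mapsto\kappa^{-k}(t+\gamma_1)$ therefore has logarithmic density
$$
q(t,-\gamma_2)-\sum_{i=1}^k\varphi\circ\chi^{-1}\big(\kappa^{-i}(t+\gamma_1),0\big)
$$
with respect to $m_1$. Since $\varphi\circ\chi^{-1}$ is Hölder, these functions are locally equicontinuous when $\gamma_2$ stays bounded. The same argument applies to $m_2$, with $\Phi^{-1}$ in place of $\Phi$. This proves the first assertion for a set of generators of $\mathcal T$, and hence for all of $\mathcal T$.

For the second assertion, choose $\gamma,\gamma'\in\Gamma$ within bounded distance of $(\kappa^kx_1,0)$ and $(0,\kappa^kx_2)$. Set $Ty=\kappa^{-k}(y+(\gamma_1,\gamma_2'))$. The remaining term in $\psi_T$ is $\log\varrho\circ T-\log\varrho$. It is locally equicontinuous because $T$ does not expand distances and $T0$ is bounded. ∎

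### B.2. Subsequential limits

Let $t_i\to\infty$. By (13) and Lemma 8(i), we may pass to a subsequence along which
$$
z(Q,p)=\lim_ie^{-t_i-p}Z_{\rm D}(Q,e^{t_i+p}\nu)
$$
exists for all subcells $Q$ of $P$ and all $p\in\mathbb R$. By Lemma 8(ii), using $Z_{\rm N}$ gives the same limit. So $z$ is additive under subdivision.

Thus $z(Q,p)/\nu(Q)$ is a bounded martingale, and by (13) it is uniformly Lipschitz in $p$. Its limit $\Theta(x,p)$ is bounded and Lipschitz in $p$, and $z(Q,p)=\int_Q\Theta(x,p)\,d\nu$. Extend $\Theta$ periodically in $x$. Bracketing with fine subcells gives, for every cell $Q$ and continuous function $\psi$,
$$
e^{-t_i}Z_{\rm D}(Q,e^{t_i+\psi}\nu)\to\int_Qe^{\psi(x)}\,\Theta(x,\psi(x))\,d\nu(x).\tag{15}
$$
For $T\in\mathcal T$, we have $Z_{\rm D}(TQ,e^t\nu)=Z_{\rm D}(Q,e^{t+\psi_T}\nu)$. Applying (15) to both sides yields
$$
\Theta(Ty,p)=\Theta(y,p+\psi_T(y))\quad\text{for $\nu$-a.e. $y$ and all }p.\tag{16}
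$$

We claim that $\Theta$ is constant. If $\nu$ has a positive continuous Lebesgue density, this follows from the classical Weyl law. Assume that it has no such density.

Let $x_0\in P$ be a $\nu$-Lebesgue point of $\Theta(\cdot,p)$ for all $p$. Almost every point has this property, by the Lipschitz bound. Put $\Theta_0=\Theta(x_0,\cdot)$. Take the maps $T_k$ that Lemma 11 associates with $x_0$, and let $\beta_k=\psi_{T_k}(0)$. Along a subsequence, $\psi_{T_k}-\beta_k$ converges locally uniformly to a function $\psi$.

On any fixed ball, $T_k^*\nu\asymp e^{\beta_k}\nu$. The Lebesgue point property and doubling therefore give $\Theta(T_ky,p)\to\Theta_0(p)$ in $L^1_{\rm loc}(\nu)$. By (16), along a further subsequence,
$$
\Theta(y,p+\beta_k)\to\Theta_0(p-\psi(y))\quad\text{for $\nu$-a.e. $y$ and all }p.\tag{17}
$$
Replace $p$ by $p+\beta_k$ in (16) and pass to the limit. This shows that
$$
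\psi(Ty)+\psi_T(y)-\psi(y)\tag{18}
$$
is a period of $\Theta_0$ for every $T\in\mathcal T$ and almost every $y$. By continuity, the same is true for every $y$.

Suppose that $\Theta_0$ is nonconstant. Its group of periods is then discrete, so (18) is independent of $y$ because the plane is connected. Hence each translation in the dense group $\Gamma_1\times\Gamma_2$ multiplies the measure $e^\psi\nu$ by a constant. By weak continuity, so does every translation. Convolving $e^\psi\nu$ with a smooth nonnegative bump thus gives a positive multiple of $e^\psi\nu$. So $\nu$ has a positive continuous density, contrary to our assumption.

Therefore $\Theta(x_0,\cdot)$ is constant for almost every $x_0$. Equation (17) now shows that $\Theta$ equals a single constant $c$ almost everywhere.

### B.3. Evaluation of the constant

Let $R_\lambda(x)=\inf\{t:\lambda\nu(B(x,t))\ge1\}$. By the power bounds for balls, $\lambda\nu(B(x,t))\asymp1$ if and only if $t\asymp R_\lambda(x)$. We first show that, uniformly for large $\lambda$ and $\lambda'>\lambda$,
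$$
\sum_j\Big(\frac1{\lambda+\bar\eta_j}-\frac1{\lambda'+\bar\eta_j}\Big)=\frac1{2\pi}\int_{\mathbb T}\log\frac{R_\lambda}{R_{\lambda'}}\,d\nu+O(1).\tag{19}
$$
Write $\langle f\rangle_Q$ for the $\nu$-mean of $f$ on a subcell $Q$, and put
$$
\mathcal G_\lambda(Q)=\sum_j\frac{\langle\bar\phi_j\rangle_Q^2}{\lambda+\bar\eta_j}=\sup_{f\in H^1(\mathbb T)}\Big\{2\langle f\rangle_Q-\mathcal E(f)-\lambda\|f\|_\nu^2\Big\}.
$$
Let $x\in Q$ and $R=R_\lambda(x)$, and suppose that $t=\operatorname{diam}Q<R$. Define
$$
b=\frac1{2\pi}\log\frac Rt,\qquad w(y)=\frac1{2\pi}\log^+\frac R{\max(t,|y-x|)} .
$$
Then $w=b$ on $Q$ and $\mathcal E(w)=b$. Summing over dyadic annuli gives $\lambda\|w\|_\nu^2\le C$. Hence $\mathcal G_\lambda(Q)\ge b-C$.

For the upper bound, write $f=w+u$, and let $[u]_t$ be the mean of $u$ on the circle of radius $t$ about $x$. Since $\mathcal E(w,u)=[u]_t-[u]_R$, the expression in braces equals
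$$
b+2\big(\langle u\rangle_Q-[u]_t\big)+2[u]_R-\mathcal E(u)-\lambda\|f\|_\nu^2 .
$$
By (10) and the trace inequality, the mean of $u$ on a circle differs by at most $C\mathcal E(u)^{1/2}$ from its $\nu$-mean on any cell of comparable diameter inside that circle. We apply this at radius $t$ with the cell $Q$, and at radius $R$ with a cell $Q'$ of mass $\asymp1/\lambda$. For the latter cell,
$$
|\langle u\rangle_{Q'}|\le C\sqrt\lambda\,\|u\|_\nu\le C\sqrt\lambda\,\|f\|_\nu+C.
$$
The two negative quadratic terms absorb these errors. Thus $\mathcal G_\lambda(Q)=b+O(1)$.

Now sum $\nu(Q)(\mathcal G_\lambda(Q)-\mathcal G_{\lambda'}(Q))$ over the subcells of generation $k$. For large $k$, the sum equals the right side of (19). As $k\to\infty$, it converges to the left side, because $\sum_Q\nu(Q)\langle\bar\phi_j\rangle_Q^2$ increases to one. This proves (19).

Take $\lambda'=e^\tau\lambda$, and partition $P$ into subcells $Q$ with $\lambda\nu(Q)\asymp1$. For each of them, Lemma 11 gives a map $T$ of ratio comparable to $\operatorname{diam}Q$, with $T^{-1}Q$ inside a fixed ball $B_0$. On every fixed ball, $\lambda T^*\nu\asymp\nu$. It follows that $R_{\lambda'}(Ty)/R_\lambda(Ty)\asymp R_{e^\tau}(y)$ for $Ty\in Q$, and so
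$$
\frac1{\nu(Q)}\int_Q\Big|\log\frac{R_\lambda}{R_{\lambda'}}-\frac\tau{\mathfrak d}\Big|\,d\nu\le C+C\int_{B_0}\Big|\log R_{e^\tau}+\frac\tau{\mathfrak d}\Big|\,d\nu .
$$
The power bounds give $|\log R_{e^\tau}|\le C\tau$ for $\tau\ge1$. By (8) and dominated convergence, the right side is $o(\tau)$ as $\tau\to\infty$. Thus (19) equals $\tau/(2\pi\mathfrak d)+o(\tau)$, uniformly in large $\lambda$.

On the other hand, for $\lambda=e^{t_i}$ the left side of (19) equals
$$
\int_0^\tau e^{-t_i-p}Z(\mathbb T,e^{t_i+p}\nu)\,dp,
$$
which tends to $c\tau$ as $i\to\infty$. Therefore $c=1/(2\pi\mathfrak d)=c_*$. This value does not depend on the subsequence, so (15) holds with $\Theta=c_*$ along every sequence $t_i\to\infty$.

### B.4. Uniformity over cells

Let $Q_i$ be subcells of $P$ with $\lambda_i\nu(Q_i)\to\infty$. Choose $T_i$ by Lemma 11 for a point of $Q_i$, with ratio comparable to $\operatorname{diam}Q_i$. After passing to a subsequence, the cells $T_i^{-1}Q_i$ converge to a cell $Q$, and
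$$
T_i^*(\lambda_i\nu)=e^{t_i+\psi_i}\nu,
$$
where $t_i\to\infty$ and $\psi_i\to\psi$ locally uniformly. Apply (13) and (15) to cells slightly smaller and slightly larger than $Q$. Since $\nu(\partial Q)=0$, we obtain
$$
e^{-t_i}Z_{\rm D}(Q_i,\lambda_i\nu)\to c_*\int_Qe^\psi\,d\nu,\qquad e^{-t_i}\lambda_i\nu(Q_i)\to\int_Qe^\psi\,d\nu .
$$
Their ratio tends to $c_*$, which proves the proposition. ∎
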